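\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ES}{\mathbb{E}_{\mathscr{S}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{On the Exact Loss of Correlation in Single-letter Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani and Pradhan bounded the agreement between two encoders drawn from a single-letter random coding scheme. We replace their asymptotic inequality by the limiting joint distribution of the output symbols, with an explicit error term. This holds for finite sources with no common component and for arbitrarily coupled encoders. It needs no permutation symmetry and only an averaged form of their independence assumption. We then treat the doubly symmetric binary source with binary outputs. Under the averaged assumption, we find the exact worst-case exponent with which the benefit of coupling the encoders vanishes. Under the original assumptions, with independence exponent $\delta$ nats, we show that the least possible effective length is a fraction $(1+o(1))\sqrt{\delta/2}$ of the blocklength as $\delta\to0$. Finally, we quantify the loss of single-letter coding in an interference channel example.
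\end{abstract}

\section{Introduction}

Since Shannon \cite{Shannon}, most achievability results have been proved by drawing a long code at random from a single-letter distribution. In a network, the designer may also choose how the codes at different terminals depend on each other. If they are independent, the Markov lemma \cite{Tung} describes the joint behavior of their outputs. If two terminals observe the same sequence, a shared code makes their outputs equal. Such agreement is fragile \cite{GK,Wit}, and Wagner, Kelly and Altu\u{g} \cite{WKA} used nearly common components to show that the Berger--Tung scheme is sub-optimal.

Shirani and Pradhan \cite{SP} explained this effect for a general class of single-letter coding schemes (SLCS). They showed that, apart from a single-letter term, an output bit of such a scheme depends on an unbounded number of inputs. Their main theorem concerns output bits $E(X^n)$ and $F(Y^n)$ of two encoders. It states that, with probability tending to one over the choice of the codes,
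\begin{equation}\label{eq:SP}
P(E(X^n)\neq F(Y^n))\ge 2\sqrt{\mathbf P\mathbf Q}-2\psi\sqrt{\mathbf P_1\mathbf Q_1}-o(1).
\end{equation}
Here $\mathbf P,\mathbf Q$ are the variances of the $\{0,1\}$-valued outputs, and $\mathbf P_1,\mathbf Q_1$ are those of their single-letter components. The source correlation $\psi$ equals $1-2\epsilon$ for symmetric bits that differ with probability $\epsilon$. The approach is developed further in \cite{SP2,HSP}, and schemes with a short inner code are studied in \cite{SP3,Pad}. The bound \eqref{eq:SP} does not identify the limit or the speed of convergence. It also does not say how small $\epsilon$ must be for a shared code to be useful. To our knowledge, these questions have not been answered.

We answer them in three steps. Theorem \ref{th:limit} and its corollary show that, when the sources have no common component, arbitrarily coupled codes produce the same limiting single-letter distribution as independent codes. This implies \eqref{eq:SP} under weaker hypotheses. A Markov lemma for one particular coupling, linear codes with a shared generator matrix, appears in \cite{Lim}.

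Theorem \ref{th:main} concerns symmetric binary sources and binary encoders whose mean absolute covariance at two independent inputs is at most $e^{-n\delta}$. It bounds the mean effect of coupling by $\frac12e^{-nJ_\delta(1-2\epsilon)}$ at every blocklength. The exponent $J_\delta$ is explicit, and we prove that it is optimal for every $0<\delta<\log2$ and $0<\epsilon<\frac12$. Theorem \ref{th:slcs} returns to the narrower class of \cite{SP}, for the same sources, and finds its least effective length to first order as $\delta\to0$.

The link between spectrum and sensitivity to noise is classical \cite{BKS}. The upper bound in Theorem \ref{th:main} applies the maximum principle to a Krawtchouk generating polynomial and solves an obstacle problem. Salmon \cite{Sal1,Sal2}, building on a Euclidean argument of OpenAI, used this method for Delsarte's linear program, where the constant $\frac12-\frac1\pi$ also occurs. We claim no novelty for the method or for the potential in Appendix B, which may be equivalent to his. Our matching construction rests on a theorem of Bergweiler and Eremenko \cite{BE}.

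Section \ref{sec:not} fixes notation, and Section \ref{sec:spec} introduces the spectrum polynomial. Section \ref{sec:cor} states the three theorems, and Section \ref{sec:ex} applies the first of them to an interference channel. Section \ref{sec:conc} concludes. The theorems are proved in the Appendix.

\section{Notation}\label{sec:not}

Logarithms are natural, $h$ is the binary entropy function, and $\ii=\sqrt{-1}$. All alphabets are finite. Binary symbols are $\pm1$, except in Section \ref{sec:ex}. The pair $(X,Y)$ is a memoryless source with $|\mathcal X|\ge2$ and $p\triangleq\min_xP_X(x)>0$. Its maximal correlation is $\psi$, and $\psi<1$ exactly when there is no common component \cite{Wit}. The sequence $\tilde X^n$ is an independent copy of $X^n$. In the doubly symmetric binary source (DSBS), $X$ and $Y$ are uniform, $P(X\ne Y)=\epsilon\in(0,\frac12)$, and $\rho\triangleq1-2\epsilon$.

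A coding scheme $\mathscr S$ is a distribution on encoding functions, which are drawn independently of the sources. We write $\ES$ for the average over the scheme. The symbols $P$ and $\E$ refer to the sources, with the encoders held fixed. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. For distributions, $\|\cdot\|_1$ is the sum of absolute values.

\section{Correlation and the Spectrum Polynomial}\label{sec:spec}

Every $g:\mathcal X^n\to\mathbb R$ has an orthogonal decomposition $g=\sum_{S\subseteq[1,n]}g_S$, in which $g_S$ depends only on the inputs in $S$ and has mean zero in each of them \cite{ES}. The numbers $\|g_S\|^2$ form the dependency spectrum of \cite{SP}. Conditional expectation acts on each coordinate separately, which gives the standard relations
\begin{align}
\|\E[g(X^n)|Y^n]\|^2&\le\sum_S\psi^{2|S|}\|g_S\|^2,\label{eq:contr}\\
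\E[g(X^n)f(Y^n)]&=\sum_S\rho^{|S|}\langle g_S,f_S\rangle\quad\text{for the DSBS}.\label{eq:dsbs}
\end{align}

\begin{Definition}
For a random function $G:\mathcal X^n\to[-1,1]$, let $\bar G=\ES G$, $g=G-\bar G$, and $K_G(x^n,\tilde x^n)=\ES[g(x^n)g(\tilde x^n)]$. The spectrum polynomial of $G$ is
\[
\Phi_G(z)=\sum_{j=0}^na_jz^j,\qquad a_j=\sum_{|S|=j}\ES\|g_S\|^2 .
\]
The relative effective length of a sequence of such functions is the supremum of those $c$ for which $\sum_{j\le cn}a_j\to0$.
\end{Definition}

\begin{Lemma}\label{lem:basic}
We have $\Phi_G(1)\le1$, and for all complex $z$,
\begin{equation}\label{eq:kernel}
\Phi_G(z)=\E\Big[K_G(X^n,\tilde X^n)\prod_{l=1}^n\Big(1-z+z\frac{\mathbf 1\{X_l=\tilde X_l\}}{P_X(X_l)}\Big)\Big].
\end{equation}
If $0<z_0<1$ and $z_0\le z\le1$, then
\begin{equation}\label{eq:holder}
\Phi_G(z)\le\Phi_G(z_0)^{\log z/\log z_0},\qquad\sum_{j\le m}a_j\le z^{-m}\Phi_G(z).
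\end{equation}
\end{Lemma}
\begin{IEEEproof}
First, $\Phi_G(1)=\ES\|g\|^2\le1$. The product in \eqref{eq:kernel} is the kernel of the operator that multiplies $g_S$ by $z^{|S|}$. The bounds \eqref{eq:holder} follow from the inequalities of H\"older and Markov.
\end{IEEEproof}

Suppose now that $X$ is uniform and binary. Define the normalized Krawtchouk polynomials \cite{MS} by
\begin{equation}\label{eq:gen}
\sum_{j=0}^n\binom njR_j(t)z^j=(1+z)^{n(1+t)/2}(1-z)^{n(1-t)/2}+O(z^{n+1}).
\end{equation}
They satisfy $R_0=1$, $R_1=t$, and
\begin{equation}\label{eq:rec}
(n-j)R_{j+1}=ntR_j-jR_{j-1}.
\end{equation}
Let $\kappa(d)$ be the mean of $K_G$ over pairs at Hamming distance $d$. Expanding $g$ in parities and using \eqref{eq:kernel} gives
\begin{equation}\label{eq:radial}
\kappa(d)=\sum_ja_jR_j(1-2d/n),\qquad
\Phi_G(z)=\sum_d2^{-n}\binom nd\kappa(d)(1+z)^{n-d}(1-z)^d .
\end{equation}

Every probability vector $(a_0,\dots,a_n)$ arises from a \emph{random parity} $G(x^n)=B\prod_{l\in S}x_l$. Here $B$ is a uniform sign, and $S$ is an independent set which equals each given set of size $j$ with probability $a_j/\binom nj$. In this case $\bar G=0$, and $K_G=\kappa(d)$ on every pair at distance $d$.

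\section{Correlation Preservation in Random Encoders}\label{sec:cor}

In \cite{SP}, a scheme is an SLCS if each of its encoders $\underline E=(E_1,\dots,E_n)$ has the following properties, for some constant $\delta>0$.
\begin{itemize}
\item[(P1)] For every $x^n$, the vectors $\underline E(x^n)$ and $\underline E(\tilde x^n)$ are independent for all $\tilde x^n$ outside a set of probability at most $e^{-n\delta}$.
\item[(P2)] Up to an error that vanishes uniformly, the law of $E_i(x^n)$ depends on $x^n$ only through $x_i$.
\item[(P3)] The law of $\underline E$ is unchanged when inputs and outputs are permuted in the same way.
\end{itemize}
We use averaged versions of the first two properties.

\begin{Definition}
Fix $i$, and let $E=E_i$ take values in $\mathcal U$. Let $\mu_{x^n}$ and $\mu_{x^n,\tilde x^n}$ be the laws of $E(x^n)$ and $(E(x^n),E(\tilde x^n))$ under $\mathscr S$. The test channel of $E$ is $W(\cdot|x)=\E[\mu_{X^n}|X_i=x]$. Define
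\[
\beta(E)=\E\|\mu_{X^n,\tilde X^n}-\mu_{X^n}\times\mu_{\tilde X^n}\|_1,\qquad
\gamma(E)=\E\|\mu_{X^n}-W(\cdot|X_i)\|_1 .
\]
\end{Definition}

\begin{Remark}
For binary outputs, $\beta(E)=\E|K_E(X^n,\tilde X^n)|$. Thus (P1) gives $\beta\le e^{-n\delta}$, and (P2) gives $\gamma\to0$. The condition on $\beta$ is strictly weaker than (P1). For instance, bin the source sequences at random into $M$ bins, and give each bin an independent uniform binary codeword. Then $K_E=1/M$ on all distinct pairs, so (P1) fails, although $\beta\le1/M+P(X^n=\tilde X^n)$.
\end{Remark}

\begin{Example}[Typicality encoding]
Draw $M$ independent codewords. Map $x^n$ to the first codeword jointly typical with it, or to a uniformly chosen such codeword. Use a fixed default word if there is none. Suppose that every word is jointly typical with $X^n$ with probability at most $e^{-n\delta}$. For any $\delta<I(X;U)$, this holds for large $n$ if the typicality tolerance is small enough. Then $\beta(E)\le8e^{-n\delta}$.
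\end{Example}
\begin{IEEEproof}
We use the resampling argument of \cite{ES,Cha}. Let $\Theta_j$ consist of codeword $j$ and its priorities for the various inputs. The $\Theta_j$ are independent, and the encoder selects the typical codeword of highest priority. Let $\Theta'_j$ be independent copies.

Fix $j$. Let $A=E(x^n)$, and let $A'$ be its value when only $\Theta_j$ is replaced by its copy. Let $B$ and $B'$ be the values of $E(\tilde x^n)$ when the first $j-1$, respectively the first $j$, of the $\Theta$'s are replaced. Exchanging $\Theta_j$ and $\Theta_j'$ shows that, for $|\phi|\le1$,
\[
\ES[\phi(A,B)-\phi(A,B')]=\tfrac12\ES[\phi(A,B)-\phi(A,B')-\phi(A',B)+\phi(A',B')]
\le2\,\ES\mathbf 1\{A\ne A',B\ne B'\}.
\]
The left sides sum over $j$ to the integral of $\phi$ against $\mu_{x^n,\tilde x^n}-\mu_{x^n}\times\mu_{\tilde x^n}$. If $B\neq B'$, then $\tilde x^n$ is typical with one of the two versions of codeword $j$. Given the codebooks, this has probability at most $2e^{-n\delta}$. If $A\ne A'$, then index $j$ is selected for $x^n$ in one of two codebooks. The probabilities of these events sum over $j$ to at most $2$.
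\end{IEEEproof}

Our first theorem restricts only one encoder. Even to an observer who knows the code and all of $Y^n$, its output looks like that of the test channel.

\begin{Theorem}\label{th:limit}
Suppose that $\beta(E)\le e^{-n\delta}$ with $0<\delta\le1$. Put $U=E(X^n)$ and $L=n\delta/(2\log\frac2{p\delta})$. Then
\[
\ES\big\|P_{X_iY^nU}-P_{X_iY^n}W\big\|_1\le\Delta\triangleq|\mathcal X||\mathcal U|\,e^{-(1-\psi^2)L/2}+\gamma(E).
\]
\end{Theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{Corollary}\label{cor:markov}
Let $V=F(Y^n)$ satisfy the corresponding hypothesis, with test channel $W'$ and error term $\Delta'$. For every joint distribution of $E$ and $F$,
\[
\ES\sum_{x,y,u,v}\big|P_{X_iY_iUV}(x,y,u,v)-P_{XY}(x,y)W(u|x)W'(v|y)\big|\le\Delta+\Delta' .
\]
\end{Corollary}
\begin{IEEEproof}
For fixed codes, $(Y_i,V)$ is a function of $Y^n$. So $P_{X_iY_iUV}$ is within $\Delta$ of $P_{X_iY_iV}W$ on average. With the terminals exchanged, the theorem puts $P_{X_iY_iV}$ within $\Delta'$ of $P_{XY}W'$.
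\end{IEEEproof}

The same argument handles any number of terminals, one at a time, with $Y$ standing for all the other sources.

\begin{Remark}
Let the outputs be binary, and let $\Delta+\Delta'\to0$. Write $s(x),s'(y)$ for the means of the two test channels, and put $m=\E s(X)$, $m'=\E s'(Y)$. Then, in probability,
\[
P(U\ne V)=\tfrac12\big(1-mm'-\operatorname{Cov}(s(X),s'(Y))\big)+o(1).
\]
Also $4\mathbf P=1-m^2+o(1)$ and $4\mathbf P_1=\operatorname{Var}s(X)+o(1)$, and likewise for $\mathbf Q$ and $\mathbf Q_1$. Since $1-mm'\ge\sqrt{(1-m^2)(1-m'^2)}$, we recover \eqref{eq:SP}. That bound is loose whenever $m-m'$ stays away from zero.
\end{Remark}

\begin{Remark}
For $L\to\infty$, it suffices that $\beta$ decay faster than every power of $n$. No fixed power suffices. The random parity with $\Phi_E=z^j$ has $\gamma=0$ and $\beta\le(\E K_E^2)^{1/2}=\binom nj^{-1/2}$. Yet $\E UV=\rho^j$ on the DSBS when $F=E$.
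\end{Remark}

We next find the exact speed at which coupling loses its effect. Let $w(x)=1-\sqrt{\max(1-x^2,0)}$. For $k>0$ and $t\ge0$, define
\begin{equation}\label{eq:ell}
\ell_k(t)=\frac1\pi\int_0^{\pi/2}w\bigg(\frac{\sin\varphi}{\sqrt{k^{-2}+\sinh^2t\,\cos^2\varphi}}\bigg)d\varphi .
\end{equation}
For each $\delta\in(0,\log2)$, there is a unique $k$ with $\int_0^\infty\ell_k(t)dt=\delta$; see Appendix B. With this $k$, set
\[
J_\delta(\rho)=\int_0^{\log(1/\rho)}\ell_k(t)\,dt,\qquad c(\delta)=\ell_k(0).
\]

\begin{Theorem}\label{th:main}
Let $(X,Y)$ be a DSBS, and let $0<\delta<\log2$.

1) Let $E,F$ be binary, with any joint distribution and with $\beta(E),\beta(F)\le e^{-n\delta}$. Put $D=P(E(X^n)\ne F(Y^n))$. Let $D_0=\frac12(1-\E[\bar E(X^n)\bar F(Y^n)])$, which is the mean of $D$ for independently drawn encoders. For every $n$,
\[
\Phi_E(\rho)\le e^{-nJ_\delta(\rho)},\qquad
|\ES D-D_0|\le\tfrac12e^{-nJ_\delta(\rho)},\qquad
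\ES|D-D_0|\le\tfrac12e^{-nJ_\delta(\rho)}+e^{-n\delta/2}.
\]
Every sequence of such encoders has relative effective length at least $c(\delta)$.

2) For every $\eta>0$ and all large $n$, there is a random parity $E$ with $\beta(E)\le e^{-n\delta}$ for which the choice $F=E$ gives
\[
D_0-\ES D=\tfrac12\Phi_E(\rho)\ge\tfrac12e^{-n(J_\delta(\rho)+\eta)}.
\]
These parities have relative effective length at most $c(\delta)+\eta$.
\end{Theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For example, $k=1$ gives $\delta=\frac12\log2$ and $c(\delta)=\frac12-\frac1\pi$. Independent copies of a random parity satisfy (P2) and (P3), so adding these two properties does not improve the exponent.

\begin{Remark}
The theorem locates the discontinuity found in \cite{SP}. Fix $\delta$, take $F=E$, and suppose that $\Phi_E(1)$ stays away from zero. Since $\rho^n\Phi_E(1)\le\Phi_E(\rho)\le e^{-nJ_\delta(\rho)}$, the gain $D_0-\ES D$ vanishes if and only if $n\epsilon\to\infty$.
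\end{Remark}

A uniformly random function of $\lceil n\delta/\log2\rceil$ of the inputs shows that $c(\delta)\le\delta/(2\log2)$. Exact independence together with symmetry forces a much larger effective length when $\delta$ is small.

\begin{Theorem}\label{th:slcs}
Let $X$ be uniform and binary, and let the outputs be binary. There is a function $c_1(\delta)=(1-o(1))\sqrt{\delta/2}$, as $\delta\to0$, such that the following hold for all sufficiently small $\delta$.

1) There are $C$ and $\rho_0<1$, depending only on $\delta$, such that (P1) and (P3) imply
\[
\Phi_{E_i}(\rho)\le C\rho^{c_1(\delta)n},\qquad\rho_0\le\rho\le1 .
\]
In particular, the relative effective length is at least $c_1(\delta)$.

2) For large $n$, there is a scheme satisfying (P1), (P2) and (P3) with $\Phi_{E_i}(\rho)\ge\frac12\rho^{n\sqrt{\delta/2}+O(1)}$ for all $\rho\in(0,1]$. Its relative effective length is at most $\sqrt{\delta/2}$.
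\end{Theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{Remark}
The expected spectrum of a binary $E$ on sets $S\not\subseteq\{i\}$ with $|S|\le m$ is at most $2\sum_{j\le m}a_j+4\gamma(E)$. In \cite{SP}, this spectrum is shown to vanish for fixed $m$. For uniform inputs, Theorems \ref{th:main} and \ref{th:slcs} allow $m$ to grow linearly in $n$.
\end{Remark}

\section{A Multi-terminal Communication Example}\label{sec:ex}

We revisit the interference channel of \cite{SP}. The first encoder observes a Bernoulli$(\alpha)$ source $X$, with $0<\alpha<\frac12$. Its binary input $U$ reaches the first receiver through a binary symmetric channel with crossover probability $\sigma\in(0,\frac12)$. The second encoder observes a binary $Y$ with $P(X\ne Y)=\epsilon\in(0,\frac12)$, and a $q$-ary source $Z$ independent of $(X,Y)$. It sends a bit $V$ and a $q$-ary symbol. The second receiver gets this symbol if $U=V$, and an erasure otherwise. The receivers must recover $X^n$ and $Z^n$, respectively, from $n$ channel uses.

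Assume that $h(\alpha)<\log2-h(\sigma)$. Define $b\in(\alpha,\frac12)$ by $h(b*\sigma)-h(\sigma)=h(\alpha)$, where $*$ is binary convolution.

The scheme of \cite{SP} supports any fixed $H(Z)<\log q$ once $\epsilon$ is small. Both encoders apply one source-channel code to source blocks of a large fixed length $l$, using a fraction $1-\eta$ of the channel uses. The remaining uses carry a bin index that corrects the rare block errors at the first receiver. The second link then supports the rate $(1-\eta)(1-l\epsilon)\log q$.

The converse in \cite{SP} gives an unspecified loss when both encoders come from an SLCS. The next bound is explicit, and it restricts only the first encoder.

\begin{Proposition}
Suppose that $\max_i\beta(E_i)$ decays faster than every power of $n$, and that $\frac1n\sum_i\gamma(E_i)\to0$. Let the second encoder and the decoders depend arbitrarily on $\underline E$. If the mean error probability vanishes, then
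\[
H(Z)\le(1+\alpha-b)\log q+\log2 .
\]
\end{Proposition}
\begin{IEEEproof}
Let $\pi_i\le\frac12$ be the smaller probability in the law of $U_i$ averaged over the scheme, and let $\bar\pi$ be the mean of the $\pi_i$. Fano's inequality and concavity give $h(\alpha)\le h(\bar\pi*\sigma)-h(\sigma)+o(1)$. Hence $\bar\pi\ge b-o(1)$.

Since $Z^n$ is independent of the other sources, $P(U_i=V_i)\le\sum_{x,y^n}\max_uP_{X_iY^nU_i}(x,y^n,u)$. By Theorem \ref{th:limit},
\[
\ES P(U_i=V_i)\le\sum_xP_X(x)\max_uW_i(u|x)+\Delta_i\le(1-\pi_i)+\alpha+\Delta_i ,
\]
where the terms $x=0$ and $x=1$ were bounded separately. As $\psi<1$, the average of the $\Delta_i$ vanishes. The $i$th output at the second receiver has entropy at most $\log2+P(U_i=V_i)\log q$. A second use of Fano's inequality completes the proof.
\end{IEEEproof}

The loss is thus at least $(b-\alpha)\log q-\log2$ as $\epsilon\to0$, which is unbounded in $q$.

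\section{Conclusion}\label{sec:conc}

For sources without a common component, coupling single-letter random codes does not change the limiting distribution of their output symbols. For the DSBS with binary outputs, we found the optimal exponent of this decoupling under an averaged independence condition. Under (P1)--(P3), we found the least effective length only to first order in small $\delta$. Its exact value for fixed $\delta$ remains open, as do the optimal exponents for other sources.

\appendix
\subsection{Proof of Theorem \ref{th:limit}}

Fix $x,u$, and let $G=\mathbf 1\{X_i=x,E(X^n)=u\}$. Then $\E|K_G|\le\beta(E)$. For $0\le z\le1$, each factor in \eqref{eq:kernel} lies in $[0,1+z/p]$. At $z_0=p\delta/2\le\frac14$, this gives
\[
\Phi_G(z_0)\le e^{-n\delta}e^{nz_0/p}=e^{-n\delta/2}=z_0^L .
\]
By \eqref{eq:holder}, $\Phi_G(z)\le z^L$ for $z\ge z_0$. For $z\le z_0$, we have $\Phi_G(z)\le z_0^L\le e^{-L}$. So $\Phi_G(z)\le e^{-(1-z)L}$ on $[0,1]$.

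Let $\bar P=\ES P_{X_iY^nU}$. By \eqref{eq:contr} and the Cauchy--Schwarz inequality,
\[
\ES\sum_{y^n}|P_{X_iY^nU}(x,y^n,u)-\bar P(x,y^n,u)|=\ES\E\big|\E[G-\bar G|Y^n]\big|\le\Phi_G(\psi^2)^{1/2}.
\]
Sum over $x$ and $u$. Finally, $\|\bar P-P_{X_iY^n}W\|_1\le\gamma(E)$, because taking marginals does not increase the $\|\cdot\|_1$ distance.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}}

We first check that $k$ is well defined. By \eqref{eq:ell}, $\ell_k(t)$ is continuous, strictly increasing in $k$, and nonincreasing in $t$. It tends to $0$ as $k\to0$. As $k\to\infty$, the substitution $x=\tan\varphi/\sinh t$ gives the limit
\[
\frac12-\frac{\sinh t}\pi\int_0^1\frac{\sqrt{1-x^2}}{1+x^2\sinh^2t}dx=\frac12-\frac{\cosh t-1}{2\sinh t}=\frac1{1+e^t},
\]
whose integral is $\log2$. By dominated convergence, $k\mapsto\int_0^\infty\ell_k$ is a continuous bijection from $(0,\infty)$ onto $(0,\log2)$. It also follows that $J_\delta(\rho)$ and $c(\delta)$ are continuous in $\delta$.

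Put $\xi(z)=2z/(1-z^2)$, and define the closed sets
\[
\Sigma_1=\{z:|z|=1,\ |\xi(z)|\ge k\},\qquad\Sigma_2=\{z\in\ii\mathbb R:|\xi(z)|\le k\},
\]
where $\pm1\in\Sigma_1$.

\begin{Lemma}\label{lem:pot}
There is a continuous subharmonic function $\Psi$ on $\mathbb C$, harmonic off $\Sigma_1\cup\Sigma_2$, such that:

1) $\Psi(\rho)=-J_\delta(\rho)$ for $0<\rho\le1$, and $\Psi(z)=\log|z|-\delta+o(1)$ as $z\to\infty$;

2) $\Psi(\bar z)=\Psi(z)\le\Psi(|z|)$, and $\Psi=0$ on $\Sigma_1$;

3) $\Psi(\ii y)\le-\delta+\frac12\log(1+y^2)$ for real $y$, with equality on $\Sigma_2$.
\end{Lemma}
\begin{IEEEproof}
\textbf{Step 1: An analytic function.} The map $\xi$ sends the half-disc $\Omega=\{|z|<1,\operatorname{Re}z>0\}$ onto the right half-plane. On $\Omega$, define
\begin{equation}\label{eq:Lam}
\Lambda=\frac1\pi\int_0^{\pi/2}\frac{\xi A}{\xi^2+k^2\sin^2\theta}\,w(k\sin\theta)\,d\theta,\qquad A=\sqrt{\xi^2+k^2},\quad\operatorname{Re}A>0 .
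\end{equation}
Put $s=(A-\xi)/(A+\xi)$, so that $|s|<1$. The fraction in \eqref{eq:Lam} equals $(1-s^2)/(1-2s\cos2\theta+s^2)$, and its integral is $\pi/2$. Thus $\Lambda$, as a function of $s$, is the Schwarz integral of the boundary data $e^{2\ii\theta}\mapsto\frac12w(k\sin\theta)$. These data are H\"older continuous of order $\frac12$. By Privalov's theorem, so is $\Lambda$ on $|s|\le1$.

Hence $\Lambda$ is continuous on $\overline\Omega$, real on $[0,1]$, and $O(|z|^{1/2})$ at $0$. At $z=e^{-t}$ we have $\xi=1/\sinh t$. The substitution $\tan\varphi=\sqrt{1+k^2\sinh^2t}\,\tan\theta$ gives $\Lambda(e^{-t})=\ell_k(t)$.

\textbf{Step 2: Boundary values.} On the upper half of $\partial\Omega$ we have $\xi=\ii x$. Here $x=2y/(1+y^2)$ at $z=\ii y$, and $x=1/\sin\phi$ at $z=e^{\ii\phi}$.

If $x>k$, the fraction in \eqref{eq:Lam} is positive. So $\Lambda$ is real and $\Lambda\le\frac12w(k)\le\frac12w(x)$. If $x<k$, subtract $w(x)$ from $w(k\sin\theta)$ and use dominated convergence to get
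\[
\Lambda=\frac{w(x)}2+\frac{\ii x\sqrt{k^2-x^2}}\pi\int_0^{\pi/2}\frac{w(k\sin\theta)-w(x)}{k^2\sin^2\theta-x^2}\,d\theta .
\]
The integrand is nonnegative, since $w$ is nondecreasing on $[0,\infty)$. By continuity at $x=k$,
\begin{equation}\label{eq:bv}
\operatorname{Re}\Lambda\le\tfrac12w(x),\text{ with equality if }x\le k;\qquad
\operatorname{Im}\Lambda\ge0,\text{ with equality if }x\ge k .
\end{equation}
The minimum principle now gives $\operatorname{Im}\Lambda\ge0$ throughout the upper half of $\Omega$.

\textbf{Step 3: The potential.} Let $\Psi(z)=\operatorname{Re}\int_1^z\Lambda(\zeta)d\zeta/\zeta$ on $\overline\Omega$. It is symmetric under conjugation. It therefore extends continuously to $\mathbb C$ by
\[
\Psi(-z)=\Psi(z),\qquad\Psi(z)=\log|z|+\Psi(1/z).
\]
In polar coordinates on $\overline\Omega$, we have $r\partial_r\Psi=\operatorname{Re}\Lambda$ and $\partial_\phi\Psi=-\operatorname{Im}\Lambda$. The first relation gives $\Psi(0)=-\delta$ and claim 1). The second, with Step 2, gives claim 2).

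At $z=\ii y$ with $0<y\le1$,
\[
\tfrac12w(x)=\frac{y^2}{1+y^2}=y\frac{d}{dy}\tfrac12\log(1+y^2).
\]
Integrating \eqref{eq:bv} from $y=0$ gives claim 3) on this segment. The symmetries extend it to the whole axis.

\textbf{Step 4: Subharmonicity.} The function $\Psi$ is harmonic off the unit circle and the imaginary axis. Away from $0,\pm\ii$, it is $C^1$ up to each side of these curves. So its Laplacian is the jump of its normal derivative times arc length.

The jump is $2\operatorname{Im}\Lambda/y$ at $\ii y$, for $0<y<1$. It is $1-2\operatorname{Re}\Lambda$ at $e^{\ii\phi}$, for $0\le\phi<\pi/2$. By \eqref{eq:bv} and $w=1$ on $[1,\infty)$, both jumps are nonnegative and vanish off $\Sigma_1\cup\Sigma_2$. The remaining arcs follow by symmetry. The points $0,\pm\ii$ are removable because $\Psi$ is continuous.
\end{IEEEproof}

For $k=1$, the point $\ii$ lies in both $\Sigma_1$ and $\Sigma_2$. This gives the value $\delta=\frac12\log2$ quoted earlier.

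\textbf{Proof of part 1).} We have $|\Phi_E|\le1$ on the unit circle. For uniform bits, the factors in \eqref{eq:kernel} are $1\pm z$, so
\[
|\Phi_E(\ii y)|\le e^{-n\delta}(1+y^2)^{n/2}.
\]
Consider $v=\max(\frac1n\log|\Phi_E|-\Psi,0)$. It is continuous and nonnegative, vanishes on $\Sigma_1\cup\Sigma_2$, and is subharmonic elsewhere. So it is subharmonic on $\mathbb C$. It is bounded because $\deg\Phi_E\le n$. By Liouville's theorem $v\equiv0$, which proves $\Phi_E(\rho)\le e^{-nJ_\delta(\rho)}$.

If $c<c(\delta)$, then $J_\delta(z)>c\log(1/z)$ for $z<1$ close to $1$. By \eqref{eq:holder}, $\sum_{j\le cn}a_j\to0$.

Write $e=E-\bar E$ and $f=F-\bar F$. Then
\[
2(D_0-D)=\E[e(X^n)f(Y^n)]+\E[e(X^n)\bar F(Y^n)]+\E[\bar E(X^n)f(Y^n)].
\]
By \eqref{eq:dsbs} and Cauchy--Schwarz, the first term has mean absolute value at most $\sqrt{\Phi_E(\rho)\Phi_F(\rho)}$. Its mean is $\Phi_E(\rho)$ if $F=E$. The second term is $\langle e,\phi\rangle$ for a nonrandom $\phi$ with $|\phi|\le1$. It has mean zero and second moment at most $\beta(E)$. The third term is treated in the same way. This proves the bounds on $D$.

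\textbf{Proof of part 2).} We use the following result of Bergweiler and Eremenko \cite[Theorem 1 and Appendix]{BE}. Let $\Psi$ be continuous and subharmonic on $\mathbb C$, with $\Psi(z)=\log|z|+O(1)$ at infinity and $\Psi(\bar z)=\Psi(z)\le\Psi(|z|)$. Then there are polynomials $T_m$ with positive coefficients such that $u_m=\log|T_m|/\deg T_m$ satisfies
\[
u_m(r)\to\Psi(r)\ \text{ for }r>0,\qquad\limsup_m\sup_{\mathcal K}(u_m-\Psi)\le0\ \text{ for compact }\mathcal K .
\]

Choose $\delta'\in(\delta,\log 2)$ with $J_{\delta'}(\rho)<J_\delta(\rho)+\eta$ and $c(\delta')<c(\delta)+\eta$. Apply the result to the potential of Lemma \ref{lem:pot} for $\delta'$. Outside any disc centered at $0$, the function $u_m-\log|z|$ is bounded by its maximum on the boundary circle. Taking a large disc and using claims 1) and 3), we obtain
\[
u_m(\ii y)\le-\delta'+\tfrac12\log(1+y^2)+o(1)\quad\text{uniformly in }y\in\mathbb R .
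\]
Fix $\delta''\in(\delta,\delta')$, and fix $r<1$ with $-\Psi(r)<\delta'-\delta''$. Put $Q(z)=T_m(rz)/T_m(r)$ and $N=\deg Q$. For a sufficiently large fixed $m$,
\begin{equation}\label{eq:Q}
|Q(\ii y)|\le e^{-N\delta''}(1+y^2)^{N/2},\qquad
Q(\rho)\ge e^{-N(J_\delta(\rho)+\eta)},\qquad
Q'(1)<N(c(\delta)+\eta).
\end{equation}
The first bound follows from the preceding display. The second holds because $\Psi(r\rho)-\Psi(r)\ge-J_{\delta'}(\rho)$, as $\ell_k$ is nonincreasing. For the third, the convex functions $t\mapsto u_m(e^t)$ converge to a function that is differentiable at $\log r$. Hence $Q'(1)/N\to r\Psi'(r)\le c(\delta')$.

Let $E$ be the random parity with $\Phi_E=Q^{\lfloor n/N\rfloor}$. By \eqref{eq:radial},
\[
\frac{\Phi_E(\ii y)}{(1+\ii y)^n}=\sum_d2^{-n}\binom nd\kappa(d)\zeta^d,\qquad\zeta=\frac{1-\ii y}{1+\ii y}.
\]
By \eqref{eq:Q}, this polynomial in $\zeta$ is bounded by $e^{-(n-N)\delta''}$ on the unit circle, and so are its coefficients. Therefore $\beta(E)\le(n+1)e^{-(n-N)\delta''}\le e^{-n\delta}$ for large $n$.

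The lower bound on $\Phi_E(\rho)$ follows from \eqref{eq:Q}. Finally, $|S|$ is a sum of $\lfloor n/N\rfloor$ independent copies of a variable with mean $Q'(1)$. The law of large numbers gives the bound on the effective length.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:slcs}}

\textbf{Step 1: The covariance vanishes on a band.} Let $\alpha_\delta>0$ solve $h(\frac{1-\alpha_\delta}2)=\log2-\delta$. Put $\alpha=(1-\delta)\alpha_\delta$ and $\tau=\alpha^{1/3}$. Then $\alpha\sim\sqrt{2\delta}$ as $\delta\to0$. Assume that $\delta$ is small enough that $\tau<1/80$.

Let $E=E_i$, and suppose that $K_E(x^n,\tilde x^n)\ne0$. By (P3), the same holds on the orbit of $\tilde x^n$ under the permutations fixing both $i$ and $x^n$. This orbit has size $\exp(n\hat H+O(\log n))$, where $\hat H$ is the empirical conditional entropy of $\tilde x^n$ given $x^n$. By (P1), $\hat H\le\log2-\delta+o(1)$.

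For balanced sequences at distance $d$, we have $\hat H=h(d/n)$. By continuity, there is $\eta=\eta(\delta)>0$ with the following property for large $n$. The covariance is zero whenever $|1-2d/n|\le\alpha$ and both sequences lie in $\mathcal A=\{x^n:|\sum_lx_l|\le\eta n\}$.

Let $G=E\mathbf 1_{\mathcal A}$, and let $a_j$ be the coefficients of $\Phi_G$. By Hoeffding's inequality,
\begin{equation}\label{eq:trunc}
\Phi_E(\rho)\le2\Phi_G(\rho)+4e^{-n\eta^2/2}.
\end{equation}
For even $d$, the polynomials $R_j$ and $R_{n-j}$ agree at $1-2d/n$. Write $j^*=\min(j,n-j)$. By \eqref{eq:radial}, the polynomial
\[
f(t)=\sum_ja_jR_{j^*}(t)
\]
vanishes at $m=\lfloor\alpha n/2\rfloor$ distinct points $t_1,\dots,t_m$ of $[-\alpha,\alpha]$.

\textbf{Step 2: Two Krawtchouk estimates.} We claim that
\begin{align}
|R_j(t)|&\le2e^{-j/20}&&\text{for }j\le n/2\text{ and complex }|t|\le1/20,\label{eq:up}\\
R_j(\tau)&\ge(\tau/2)^j&&\text{for }j\le\tau^2n/4.\label{eq:low}
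\end{align}
In the range of \eqref{eq:up}, the recurrence \eqref{eq:rec} gives $|R_{j+1}|\le\frac1{10}|R_j|+\frac j{n-j}|R_{j-1}|$. Induction yields $|R_j|\le2^{-j}$ for $j\le\lfloor n/10\rfloor+1$. In each of the at most $0.4n$ later steps, $\max(|R_j|,|R_{j-1}|)$ grows by a factor of at most $1.1$. The later values are thus at most $2(1.1^4/2)^{n/10}\le2e^{-n/40}$, which proves \eqref{eq:up}.

For \eqref{eq:low}, suppose that $R_j\ge\frac\tau2R_{j-1}>0$ at $\tau$, with $j\le\tau^2n/4$. Then \eqref{eq:rec} gives $R_{j+1}\ge(\tau-\frac{2j}{n\tau})R_j\ge\frac\tau2R_j$.

\textbf{Step 3: Proof of part 1).} By \eqref{eq:up}, the polynomial $f(t)/\prod_l(t-t_l)$ is bounded by $2\cdot40^m$ on $|t|=1/20$. The maximum principle gives $|f(\tau)|\le2(80\tau)^m$.

Apply \eqref{eq:low} to the terms with $j^*\le\tau^2n/4$, and \eqref{eq:up} to the others. This gives
\[
\Phi_G(\tau/2)\le f(\tau)+3e^{-\tau^2n/80}\le5(80\tau)^m .
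\]
The last step uses $m\le\tau^3n/2$ and $40\tau\log\frac1{80\tau}\le1$.

Let $\lambda=\log(80\tau)/\log(\tau/2)$, which tends to $1$ as $\delta\to0$. By \eqref{eq:holder}, $\Phi_G(\rho)\le5\rho^{\lambda m}$ for $\rho\ge\tau/2$. Put $c_1=\lambda\alpha/2$, and choose $\rho_0\in(\tau/2,1)$ with $\rho_0^{c_1}\ge e^{-\eta^2/2}$. Then \eqref{eq:trunc} gives the stated bound, with small $n$ absorbed into $C$. The claim on the effective length follows from \eqref{eq:holder}.

\textbf{Step 4: Proof of part 2).} Let $E_i$ use all the inputs if $n$ is even, and all except input $i$ if $n$ is odd. The number $N$ of inputs used is even. Let $m$ be the least positive integer such that $2m^2\ge n(n\delta+\log2)$ and $r=N/2-m$ is odd. Then $m=n\sqrt{\delta/2}+O(1)$, and $r>0$ for large $n$. Define
\[
\kappa_0(d)=\text{the coefficient of }z^m\text{ in }(1-z^2)^{-r}(1+z)^{N-d}(1-z)^d .
\]
The series $(1-z^2)^{-r}$ has nonnegative coefficients. By \eqref{eq:gen} at length $N$, $\kappa_0$ is a nonzero nonnegative combination of $R_j(1-2d/N)$, $j\le m$. After normalization, it is the covariance of a random parity with $|S|\le m$.

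Let $d$ be even with $r\le d\le N-r$. Then $\kappa_0(d)$ is the middle coefficient of $(1+z)^{N-r-d}(1-z)^{d-r}$, a polynomial of degree $2m$. Since $d-r$ is odd, reversing its coefficients changes their signs. Hence $\kappa_0(d)=0$.

Now replace $S$ by its complement among the $N$ inputs with probability $\frac12$. This multiplies the covariance by $(1+(-1)^d)/2$, so it vanishes for all $d$ with $|d-N/2|\le m$. By Hoeffding's inequality, the remaining distances have probability at most $2e^{-2m^2/N}\le e^{-n\delta}$.

Draw the outputs $E_1,\dots,E_n$ independently in this way. Uncorrelated binary variables are independent, so (P1) holds. Each $E_i(x^n)$ is uniform, which gives (P2), and the construction is symmetric, which gives (P3). At least half of the spectrum lies at levels $j\le m$. Thus $\Phi_{E_i}(\rho)\ge\frac12\rho^m$, and the relative effective length is at most $\sqrt{\delta/2}$.\hfill$\blacksquare$

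\end{document}
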